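# The Exact Power of Single-Objective Oracles for Multi-Objective Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohsaka and Matsuoka (UAI 2021) reduced *submodular maximization under submodular cover* (SMSC) to calls of an approximation oracle for a single submodular function. We determine what an $\alpha$-approximation oracle is worth when $m$ monotone submodular functions must reach given targets on one size-$k$ set. For every fixed $m$ and $\alpha$, we give a polynomial-time reduction that is optimal, up to any fixed $\epsilon$, among all reductions that combine values of the input functions by submodularity-preserving maps. Any better factor has exponential query cost.

For two objectives, the optimal factor is $\max\{1-1/\mathrm e,\ 4\alpha/5,\ 2\alpha-1\}$. If only linear combinations are allowed, it is $\max\{1-1/\mathrm e,\ 4\alpha/5\}$. Exact Lagrangian relaxation therefore yields precisely $4/5$, although its individual solutions have no guarantee. For $m$ objectives, an oracle with $\alpha\le 1-\frac1{2m}$ gives no advantage over function evaluations. For $\alpha\ge7/8$, we also find the optimal factor for SMSC when the optimum of the constraint function is unknown.

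## 1 INTRODUCTION

**Background.** In *submodular function maximization* (SFM), we seek a size-$k$ set maximizing a monotone submodular function. Polynomially many function evaluations achieve the factor $1-1/\mathrm e$ and no more [Nemhauser et al., 1978, Nemhauser and Wolsey, 1978]. Integer programming solvers and algorithms for structured functions often do better, but they handle one objective, and applications often have several.

Ohsaka and Matsuoka [2021] proposed treating such a solver as an oracle. Their problem, SMSC, is to maximize $f(S)$ while keeping $g(S)$ above a $\beta$ fraction of its optimum. From a $(1-\epsilon)$-approximation oracle, they obtain the factor $1-3\epsilon$ in both objectives. This leads to a general question:

> *Given an $\alpha$-approximation oracle for one submodular objective, how well can several objectives be maximized simultaneously, and what should the oracle be asked?*

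There are three natural kinds of query.

- **Weighted sums:** The function $f+\lambda g$ usually retains the structure that a solver exploits. However, all of its maximizers, for all $\lambda$, may have value zero in one objective [Ohsaka and Matsuoka, 2021, Observation 3].
- **Truncated sums:** After normalization, $\min\{1,f\}+\min\{1,g\}$ gives the factor $2\alpha-1$, so the oracle's error doubles.
- **Richer queries:** One may fix or delete elements, impose side constraints, average over contractions, nest concave transformations, and adapt to earlier answers.

**Our Contributions.** We answer the question in a model containing all three kinds of query. We define a number $\rho_m(\alpha)$ by a min-max formula that involves no set functions. Our framework attains $\rho_m(\alpha)-\epsilon$ with a constant number of oracle calls (Theorem 8). Attaining $\rho_m(\alpha)+\epsilon$ on $n$ elements has query cost $2^{\Omega(n)}$ (Theorem 13). The lower bound is unconditional and allows randomization and adaptivity.

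The optimal factors have the following closed forms. The first four rows assume that target values are given.

| Setting | Optimal factor | Theorem |
|---|---|---|
| $m$ objectives, $\alpha\le1-\frac1{2m}$ | $1-1/\mathrm e$ | 15 |
| $m$ objectives, $\alpha\ge1-\frac1{3m}$ | $1-m(1-\alpha)$ | 15 |
| Two objectives | $\max\{1-1/\mathrm e,\ 4\alpha/5,\ 2\alpha-1\}$ | 16 |
| Two objectives, linear queries | $\max\{1-1/\mathrm e,\ 4\alpha/5\}$ | 16 |
| SMSC with unknown optimum of $g$, $\alpha\ge\frac78$ | $\frac12\big(\alpha+\alpha^2-(1-\alpha)\sqrt{\alpha^2+4\alpha}\big)$ | 17 |

For two objectives with given targets, the oracle is thus useless up to $\alpha\approx0.790$. Weighted sums are optimal from there to $5/6$, and truncated sums are optimal afterwards. For $\alpha=1-\epsilon$, the last row equals $1-\frac{3+\sqrt5}2\epsilon+O(\epsilon^2)$, which is the best possible replacement for $1-3\epsilon$.

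**Organization.** Section 2 discusses earlier work, and Section 3 defines the problems and the model. Section 4 gives the algorithms. Section 5 proves the lower bounds, and Section 6 derives the closed forms.

## 2 RELATED WORK

### 2.1 MAXIMIZING SEVERAL SUBMODULAR FUNCTIONS

Krause, McMahan, Guestrin, and Gupta [2008] used truncated sums to reach several targets with an enlarged set. Chekuri, Vondrák, and Zenklusen [2009] reached a $1-1/\mathrm e-\epsilon$ fraction of any constant number of feasible targets without enlarging it. Udwani [2018] and Spaeh and Miyauchi [2025] allowed the number of objectives to grow and gave faster algorithms. Chen, Lucier, Singer, and Syrgkanis [2017] turned an $\alpha$-approximation oracle for weighted sums into a *distribution* that is $\alpha$-approximate for every objective in expectation. Udwani [2018] merged such solutions into one set, losing a further factor of $1-1/\mathrm e$.

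Our algorithms borrow truncation, multiplicative weights, multi-objective continuous greedy, and the preselection of large elements from these papers.

### 2.2 OPTIMIZATION ORACLES AND HARD FUNCTIONS

For general maximization problems, weighted-sum optima need not approximate two objectives at once [Bazgan et al., 2022]. Badanidiyuru, Dobzinski, and Oren [2011] studied demand queries, which solve the Lagrangian relaxation of the size constraint. They combined two Lagrangian optima to obtain $8/9$ for one monotone submodular objective, and proved lower bounds by planting a valuable set. Our weighted-sum algorithm follows their idea of combining two optima.

Our hard functions have exponentially many designated sets whose values can be chosen independently. Balcan and Harvey [2011] constructed functions with many low sets, and Dobzinski and Vondrák [2013] constructed functions with many high sets. We need both features, together with tight bounds on every mixture of designated sets. Repairing submodularity by a small strictly concave term is an idea from the symmetry gap method [Vondrák, 2013].

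The present results differ from this work in two ways.

- They give matching upper and lower bounds as a function of the oracle's accuracy, for every fixed number of objectives.
- The lower bounds cover adaptive algorithms whose oracle optimizes over an arbitrary finite domain. A bad example for one relaxation does not give such a bound.

## 3 PRELIMINARIES

**Notations.** The ground set $V$ has $n$ elements, and $[N]=\{1,\dots,N\}$. All input functions are nonnegative, monotone, and submodular. We write $\mathrm{OPT}_g=\max_{|S|=k}g(S)$. For $x\in[0,1]^V$, the random set $R(x)$ contains each $e$ independently with probability $x_e$, and $F_j(x)=\mathbb E f_j(R(x))$. The parameters $m\ge2$, $\alpha\in(0,1]$, and $\epsilon>0$ are constants. Randomized algorithms must succeed with probability at least $2/3$.

**Submodular Cover and Simultaneous Targets.**

**Problem 1** (SMSC)**.** *Given $f,g,k$, and $\beta\in[0,1]$, maximize $f(S)$ over size-$k$ sets with $g(S)\ge\beta\,\mathrm{OPT}_g$. If $S^*$ is optimal, a size-$k$ set $S$ has factor $\rho$ when $f(S)\ge\rho f(S^*)$ and $g(S)\ge\rho\beta\,\mathrm{OPT}_g$.*

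**Problem 2** (Simultaneous targets)**.** *We are given $f_1,\dots,f_m$, $k$, and targets $c_1,\dots,c_m$, with the promise that some size-$k$ set $O$ satisfies $f_j(O)\ge c_j$ for all $j$. A size-$k$ set $S$ has factor $\rho$ when $f_j(S)\ge\rho c_j$ for all $j$.*

Our algorithms normalize every target to $1$, replacing an objective with target zero by the constant $1$.

If the threshold $\beta\,\mathrm{OPT}_g$ is supplied in place of $\beta$, SMSC is equivalent to Problem 2 with $m=2$, up to a factor $1+\epsilon$. A solution of SMSC with threshold $c_2$ solves Problem 2 because $f(S^*)\ge c_1$. Conversely, $f(\{e\})\le f(S^*)\le kf(\{e\})$ for some $e$. It therefore suffices to try
$$c_1\in\{0\}\cup\{(1+\epsilon)^lf(\{e\}) : e\in V,\ 0\le l\le\log_{1+\epsilon}k\},\tag{1}$$
and to keep the best output among those satisfying the relaxed constraint on $g$.

**Oracle Reductions.** A map $\varphi:\mathbb R_{\ge0}^q\to\mathbb R_{\ge0}$ is *admissible* if it is nondecreasing and
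$$\varphi(p+d)-\varphi(p)\ge\varphi(p'+d)-\varphi(p')\qquad(0\le p\le p',\ d\ge0).$$
These are exactly the maps that turn every $q$-tuple of monotone submodular functions into a monotone submodular function. Sufficiency follows from the definition, and necessity follows by taking modular functions on three elements with weight vectors $p$, $p'-p$, and $d$. The class is closed under nonnegative sums and under composition with nonnegative nondecreasing concave functions, including truncations.

**Definition 3.** *A* reduction *accesses the input functions through two operations.*

- *At cost $1$, it may evaluate $f_j(S)$ for any $j$ and $S\subseteq V$.*
- *At cost $q\ge1$, it may specify a finite ordered set $\Omega$ and, for each $\omega\in\Omega$, an expression*
$$\Phi_\omega=\varphi\big(f_{j_1}(S_1),\dots,f_{j_q}(S_q)\big).$$
*The admissible map $\varphi$, the indices $j_l$, and the sets $S_l$ may all depend on $\omega$. The oracle returns some $\omega$ with $\Phi_\omega\ge\alpha\max_{\omega'}\Phi_{\omega'}$.*

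*The reduction is* linear *if every $\varphi$ is affine with nonnegative coefficients. It must succeed for every valid oracle.*

Neither computation nor the size of $\Omega$ is charged. The model contains the framework of Ohsaka and Matsuoka [2021] and all the queries listed in Section 1. It excludes maps such as $\min\{f,g\}$, which do not preserve submodularity. Our algorithms use only ordinary SFM calls with the original $V$ and $k$.

Some restriction on reductions is necessary. By Feige [1998], an oracle with $\alpha>1-1/\mathrm e$ for arbitrary coverage instances decides NP, and so solves explicitly given instances exactly.

**Observation 4.** *Let $\varphi$ be admissible, and let $\theta\in[0,1]^q$ be random with $\mathbb E\theta_l\ge\alpha$ for all $l$. Then $\mathbb E\varphi(\theta_1p_1,\dots,\theta_qp_q)\ge\alpha\varphi(p)$.*

*Proof.* Raise the coordinates from $0$ to $p$ one at a time, and let $\Delta_l\ge0$ be the gain in step $l$. If each coordinate is raised only to $\theta_lp_l$, step $l$ gains at least $\theta_l\Delta_l$. This holds because the earlier coordinates are smaller and $\varphi$ is concave in coordinate $l$. The expectation is thus at least $\varphi(0)+\alpha\sum_l\Delta_l\ge\alpha\varphi(p)$. □

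**The Optimal Factor.** Let $D\subseteq[0,1]^m$ be finite. Given $z\in\mathbb R_{\ge0}^D$ with $t=\|z\|_1\le1$, let $\xi_d$ be independent Bernoulli variables with means $z_d$. Define
$$M_j(z)=1-\mathrm e^{t-1}\Big(1-\mathbb E\max_{d\in D}d_j\xi_d\Big),\qquad \mathrm{val}(D)=\max_z\min_jM_j(z),$$
$$\rho_m(\alpha)=\inf\{\mathrm{val}(D):\text{some point of }\mathrm{conv}(D)\text{ is at least }\alpha\mathbf 1\}.\tag{2}$$
One may think of $D$ as the value vectors of the oracle's answers. An algorithm takes a $z_d$ fraction of each answer and spends the remaining $1-t$ of its budget greedily.

The function $\rho_m$ is nondecreasing, and $z=0$ shows that it is at least $1-1/\mathrm e$. Moreover, for $\theta\ge1$,
$$\mathrm{val}(D')\le\theta\,\mathrm{val}(D)\quad\text{if every }d'\in D'\text{ satisfies }d'\le\theta d\text{ for some }d\in D.\tag{3}$$
To see this, move the mass of each $d'$ to its $d$, and note that a maximum of Bernoulli variables has mean at most the sum of their means. The argument also allows $D'$ to be a list with repetitions.

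## 4 PROPOSED FRAMEWORK

### 4.1 MIXING, COMPLETION, AND ROUNDING

We first record three tools. They are variants of known arguments, and we include the proofs. We use the sampling inequality of Feige, Mirrokni, and Vondrák [2011]: every submodular $h$ satisfies
$$\mathbb E h(R(p\mathbf 1_A))\ge(1-p)h(\emptyset)+ph(A).\tag{4}$$

**Lemma 5.** *Let $A_1,\dots,A_T$ have size $k$, and let $z\in[0,1]^T$. Put $x_e=1-\prod_{l:e\in A_l}(1-z_l)$. Then $\|x\|_1\le k\|z\|_1$, and $F_j(x)\ge\mathbb E\max_l f_j(A_l)\xi_l$ for every $j$, where the $\xi_l$ are independent Bernoulli variables with means $z_l$.*

*Proof.* The set $R(x)$ is a union of independent samples $R(z_l\mathbf 1_{A_l})$, which gives the size bound. By (4) and monotonicity, adding sample $l$ to a set $U$ gives expected value at least $(1-z_l)f_j(U)+z_lf_j(A_l)$. Add the samples in nondecreasing order of $f_j(A_l)$. In this order, the expected maximum satisfies the same recurrence with equality. □

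The next lemma is the continuous greedy algorithm of Chekuri et al. [2009], started at an arbitrary point.

**Lemma 6.** *Suppose that $f_j\le1=f_j(O)$ for all $j$, where $|O|=k$. Given $x$ and $s\in[0,1]$, we can find in polynomial time, with probability at least $0.9$, a point $x'$ with $\|x'\|_1\le\|x\|_1+sk$ and $1-F_j(x')\le\mathrm e^{-s}(1-F_j(x))+\epsilon$ for all $j$.*

*Proof.* Put $\eta=\epsilon/3$ and take $\lceil k/\eta\rceil$ steps of length $\delta=s/\lceil k/\eta\rceil$. In each step, estimate $F_j(x)$ and
$$\Delta_{j,e}=\mathbb E[f_j(R(x)\cup\{e\})-f_j(R(x))]$$
within $\eta/(k+1)$ by sampling. By linear programming, find $w\in[0,1]^V$ with $\|w\|_1\le k$ such that the estimates satisfy $\sum_ew_e\Delta_{j,e}\ge1-F_j(x)-\eta$ for all $j$. Submodularity makes $w=\mathbf 1_O$ feasible. The true values satisfy the same inequality with $2\eta$ in place of $\eta$.

Replace $x_e$ by $x_e+\delta w_e(1-x_e)$. This adds an independent sample $R(\delta w)$, which equals $\{e\}$ with probability at least $\delta w_e(1-\delta k)$. Hence $F_j$ increases by at least $\delta(1-F_j(x)-3\eta)$. Iterating proves the claim. □

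For rounding, we use Theorem 1.3 of Chekuri et al. [2009]. If $h\ge0$ is monotone submodular with marginal values at most $\theta$, and $\mu=\mathbb Eh(R(x))$, then
$$\Pr[h(R(x))\le(1-\eta)\mu]\le\exp(-\mu\eta^2/(2\theta)).$$

**Lemma 7.** *There is a constant $k_0=k_0(m,\epsilon)$ with the following property. If $k\ge k_0$ and $\|x\|_1\le k$, we can find in polynomial time, with probability at least $0.9$, a size-$k$ set $S$ with $f_j(S)\ge\min\{1,F_j(x)\}-\epsilon$ for all $j$.*

*Proof.* Let $\eta=\epsilon/2\le1/2$, and choose $\theta>0$ with $m\exp(-\eta^3/(2\theta))\le0.05$. Starting from $C=\emptyset$, add an element whenever its marginal value exceeds $\theta$ for some $j$ with $f_j(C)<1$. At the end, $|C|\le m\lceil1/\theta\rceil$.

Let $S=C\cup R((1-\eta)x)$. By (4), $\mu_j=\mathbb Ef_j(S)\ge(1-\eta)F_j(x)$. The desired inequality is immediate if $f_j(C)\ge1$ or $\mu_j<\eta$. For the other objectives, apply the tail bound to $f_j(C\cup\cdot)$. With probability at least $0.95$, all of them satisfy $f_j(S)\ge(1-\eta)^2F_j(x)$.

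For large $k$, Chebyshev's inequality gives $|S|\le k$ with probability at least $0.95$. Pad $S$ to size $k$. □

When $k<k_0$, enumeration solves Problem 2 exactly. Both algorithms below therefore assume $k\ge k_0$.

### 4.2 ALGORITHM DESCRIPTION

Write $\bar f_j=\min\{1,f_j\}$. If $\alpha=1$, one oracle call on $\sum_j\bar f_j$ reaches every target. For $\alpha<1$, we use Algorithm 1.

**Algorithm 1** Optimal reduction for Problem 2.

1. Set $\zeta=\epsilon(1-\alpha)$ and $T=\lceil2\zeta^{-2}\ln m\rceil$.
2. For $l=1,\dots,T$, let $A_l$ be the oracle's answer for $\sum_j\lambda_j\bar f_j$. Here the weights sum to $1$ and $\lambda_j\propto\exp(-\zeta\sum_{l'<l}\bar f_j(A_{l'}))$.
3. Let $D=\{(\bar f_j(A_l))_{j\in[m]}:l\in[T]\}$. By grid search, find $z$ with $\min_jM_j(z)\ge\mathrm{val}(D)-\epsilon$.
4. Mix the corresponding sets by Lemma 5. Apply Lemma 6 to the $\bar f_j$ with $s=1-\|z\|_1$, and round by Lemma 7.

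**Theorem 8.** *Algorithm 1 has factor $\rho_m(\alpha)-4\epsilon$. It runs in polynomial time and makes a constant number of oracle calls.*

*Proof.* Each weighted sum in Step 2 has optimum $1$, so its value on $A_l$ is at least $\alpha$. Exponential weights has regret at most $\zeta^{-1}\ln m+\zeta T/8\le\zeta T$ for losses in $[0,1]$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Hence $\frac1T\sum_l\bar f_j(A_l)\ge\alpha-\zeta$ for every $j$.

Replacing each $d\in D$ by $d+\epsilon(\mathbf 1-d)$ makes $D$ feasible in (2) and increases its value by at most $\epsilon$. Thus $\mathrm{val}(D)\ge\rho_m(\alpha)-\epsilon$. The grid search takes place in constant dimension, and the functions $M_j$ are Lipschitz.

Lemmas 5 and 6 produce $x'$ with $\|x'\|_1\le k$ and $F_j(x')\ge M_j(z)-\epsilon$. The grid search and Lemma 7 each lose another $\epsilon$. □

### 4.3 A $4\alpha/5$-APPROXIMATION FROM WEIGHTED SUMS

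Let the two normalized objectives be $f$ and $g$. For $\lambda\in[0,1]$, let $A_\lambda$ be the oracle's answer for $\lambda f+(1-\lambda)g$. Its weighted value is at least $\alpha$, so one of three cases occurs:

- both values are at least $4\alpha/5$;
- $A_\lambda$ is *$f$-heavy*, meaning $f(A_\lambda)\ge\alpha$ and $g(A_\lambda)<4\alpha/5$;
- $A_\lambda$ is *$g$-heavy*, defined symmetrically.

**Algorithm 2** Linear reduction for two objectives.

1. Query $\lambda=0$ and $\lambda=1$. If any answer, now or later, falls in the first case, return it.
2. Bisect to find a $g$-heavy set $B=A_\lambda$ and an $f$-heavy set $A=A_{\lambda'}$ with $0<\lambda'-\lambda\le\epsilon$.
3. Choose $p\in(0,1)$ with $pf(A)+(1-p)f(B)=pg(A)+(1-p)g(B)$.
4. Mix $A$ and $B$ with rates $p$ and $1-p$ by Lemma 5, and round by Lemma 7.

**Theorem 9.** *Algorithm 2 has factor $4\alpha/5-2\epsilon$. It runs in polynomial time and makes $O(\log\epsilon^{-1})$ oracle calls.*

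*Proof.* Unless the algorithm stops early, $A_0$ is $g$-heavy and $A_1$ is $f$-heavy, so the bisection is well defined. The number $p$ exists because $f-g$ has opposite signs on $A$ and $B$. Let $\nu$ be the common value in Step 3. We have
$$\lambda f(B)+(1-\lambda)g(B)\ge\alpha,\qquad \lambda f(A)+(1-\lambda)g(A)\ge\alpha-\epsilon f(A).$$
Averaging with weights $1-p$ and $p$ gives $\nu\ge\alpha-\epsilon pf(A)\ge\alpha-\epsilon\nu$, and hence $\nu\ge\alpha-\epsilon$.

By Lemma 5, the expected $f$-value of the mixture is at least
$$pf(A)+(1-p)^2f(B)=\nu-p(1-p)f(B)\ge\alpha-\epsilon-\frac14\cdot\frac{4\alpha}5 .$$
The same bound holds for $g$. Rounding loses another $\epsilon$. □

## 5 OPTIMALITY OF THE FRAMEWORK

We hide one good set among exponentially many decoys. The value vectors of the decoys lie in a set $D$ that is nearly optimal in (2). We show that the oracle can almost always answer without revealing the good set, and that no combination of decoys does substantially better than $\mathrm{val}(D)$.

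### 5.1 FUNCTIONS WITH MANY PRESCRIBED VALUES

**Lemma 10.** *For every $\eta\in(0,1)$, there is a constant $r$ such that the following holds for all large $k$. There are a ground set $V$ of size $\Theta(k)$, size-$k$ sets $T_1,\dots,T_N$ with $N=2^{\Omega(k)}$, index sets $I(S)\subseteq[N]$ with $|I(S)|\le r$, and monotone submodular functions $h_X:2^V\to[0,1]$ for $X\subseteq[N]$, with these properties:*

*(a) For each $S$, the function $X\mapsto h_X(S)$ is monotone submodular and depends only on $X\cap I(S)$.*

*(b) If $i\in X$, then $h_X(T_i)=1$.*

*(c) For each size-$k$ set $S$, there is $z\in\mathbb R_{\ge0}^N$ with $t=\|z\|_1\le1$ such that, for all $X$,*
$$h_X(S)\le1-\mathrm e^{t-1}\prod_{i\in X}(1-z_i)+\eta .$$

*Proof.* **Step 1: Nearly disjoint sets.** Put $\delta=\eta/5$. Choose an integer $L$ with $3\delta\ln(1+L)\ge1$, and set $r=\lceil2(L+1)/\delta\rceil$. A constant $\gamma\le r^{-2}$ will be fixed in Step 4.

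Let $V$ consist of $k$ blocks of size $\lceil2/\gamma\rceil$. Form each $T_i$ by choosing one uniformly random element from every block. By Hoeffding's inequality, $\Pr[|T_i\cap T_{i'}|>\gamma k]\le\exp(-\gamma^2k/2)$ for $i\neq i'$. We may therefore fix $N=\lfloor\exp(\gamma^2k/5)\rfloor$ sets whose pairwise intersections have size at most $\gamma k$.

For $x\in[0,1]^V$, define
$$s(x)=\frac{\|x\|_1}k,\qquad a_i(x)=\frac1k\sum_{e\in T_i}x_e,\qquad I(x)=\{i:a_i(x)>\delta/2\}.$$
We work on the region $P=\{x:s(x)\le L\}$. There, any $r$ of the numbers $a_i(x)$ sum to at most $L+\binom r2\gamma<r\delta/2$. Thus $|I(x)|<r$ on $P$.

**Step 2: A function that would work for disjoint sets.** Fix a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $a\in[0,1]$, put
$$\kappa(a)=\int_0^a(1-\chi(b/\delta))\,db,\qquad\psi_0(a)=\mathrm e^{-\kappa(a)},\qquad\psi_1(a)=1-\int_0^a\psi_0(b)\,db .$$
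The function $\kappa$ is concave and nondecreasing, and $\kappa(a)\le\min\{a,2\delta\}$. Both $\psi_0$ and $\psi_1$ are smooth, convex, and nonincreasing, and both equal $\mathrm e^{-a}$ on $[0,\delta]$. Also,
$$1-a\le\psi_1(a)\le\mathrm e^{-a}\le\psi_0(a)\le1,\qquad\psi_1(1)\le2\delta.$$

Writing $[i\in X]$ for the indicator, define
$$\Psi(y)=1-\mathrm e^{-s(y)}\prod_{i\in[N]}\mathrm e^{a_i(y)}\psi_{[i\in X]}(a_i(y)).$$
Fix $y\in P$. Let $J=\{i:a_i(y)>\delta\}$ and $a_0=s-\sum_{i\in J}a_i$. Each factor indexed outside $J$ equals $1$ and has vanishing derivatives at $y$. So $\Psi$ and its derivatives agree at $y$ with those of
$$1-\mathrm e^{-a_0}\prod_{i\in J}\psi_{[i\in X]}(a_i).\tag{5}$$

Call an element *simple at $y$* if it belongs to at most one $T_i$ with $i\in J$. Increasing its coordinate increases exactly one of the variables $a_0$ and $(a_i)_{i\in J}$, and leaves the others fixed. Each factor in (5) is nonnegative, nonincreasing, and convex in its own variable. Using subscripts for partial derivatives, we obtain
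$$\Psi_e(y)\ge0\ \text{ if $e$ is simple},\qquad\Psi_{ee'}(y)\le0\ \text{ if $e$ and $e'$ are simple}.\tag{6}$$

**Step 3: Switching off the other elements.** For $x\in P$, define
$$w_e(x)=\chi\Big(\sum_{i:e\in T_i}\chi(2a_i(x)/\delta)\Big),\qquad y_e(x)=(1-w_e(x))x_e,$$
$$H_X(x)=\Psi(y(x))+3\delta\ln(1+s(x)).$$
Each $w_e$ is nondecreasing, and $y(x)\le x$. If $e$ is not simple at $y(x)$, then two terms of its inner sum equal $1$, so $w_e(x)=1$ and $y_e(x)=0$. It follows that $a_0\ge0$ at $y(x)$, and hence $\Psi(y(x))\ge0$.

**Step 4: Signs of the derivatives.** In this step, constants in $O(\cdot)$ depend only on $\delta,L,r$, and $\chi$. In particular, they do not depend on $\gamma$.

Since $|I(x)|<r$, the first derivatives of $\Psi$ and of each $w_b$ are $O(1/k)$ on $P$, and their second derivatives are $O(1/k^2)$. The derivatives of $w_b$ vanish at $x$ unless $b$ lies in two sets indexed by $I(x)$. There are at most $r^2\gamma k$ such elements $b$. Therefore
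$$\sum_b|\partial_ew_b|=O(\gamma),\qquad\sum_b|\partial_e\partial_{e'}w_b|=O(\gamma/k).$$
For $e\ne e'$, we have
$$\partial_ey_b=[b=e](1-w_e)-x_b\partial_ew_b,$$
$$\partial_e\partial_{e'}y_b=-[b=e]\partial_{e'}w_e-[b=e']\partial_ew_{e'}-x_b\partial_e\partial_{e'}w_b.$$
The chain rule gives
$$\partial_e(\Psi\circ y)=(1-w_e)\Psi_e+O(\gamma/k),$$
$$\partial_e\partial_{e'}(\Psi\circ y)=(1-w_e)(1-w_{e'})\Psi_{ee'}-\Psi_e\partial_{e'}w_e-\Psi_{e'}\partial_ew_{e'}+O(\gamma/k^2).$$

If $w_e<1$, then $e$ is simple and (6) applies. If $w_e=1$, then $\nabla w_e=0$, because $\chi$ is at its maximum. Hence the main term of the first derivative is nonnegative, and all three main terms of the second derivative are nonpositive.

The logarithmic term of $H_X$ has first derivatives at least $3\delta/((1+L)k)$ and second derivatives at most $-3\delta/((1+L)^2k^2)$. Fix $\gamma$ small enough that these dominate the errors. Then $\partial_eH_X\ge0$ and $\partial_e\partial_{e'}H_X\le0$ throughout $P$.

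**Step 5: The set function.** For $|S|\le Lk$, put $h_X(S)=\min\{1,H_X(\mathbf 1_S)\}$ and $I(S)=I(\mathbf 1_S)$. For larger sets, put $h_X(S)=1$ and $I(S)=\emptyset$. By the choice of $L$, we already have $h_X(S)=1$ when $|S|=Lk$.

Monotonicity follows from Step 4. For submodularity, it suffices to check, for distinct $e,e'\notin S$, that
$$h_X(S\cup\{e\})+h_X(S\cup\{e'\})\ge h_X(S)+h_X(S\cup\{e,e'\}).$$
If $|S|+2\le Lk$, integrating the mixed derivative proves this for $H_X$, and truncation preserves it by monotonicity. Otherwise, the left side equals $2$.

**Step 6: The three properties.** Neither $y(\mathbf 1_S)$ nor $J\subseteq I(S)$ depends on $X$. As a function of $X$, expression (5) has the form $1-C\prod_{i\in X\cap J}\theta_i$ with $C\ge0$ and $\theta_i\in[0,1]$. This is monotone submodular, and it remains so after adding a constant and truncating. This proves (a).

At $x=\mathbf 1_{T_i}$, we have $I(x)=\{i\}$ and $y(x)=x$. For $i\in X$, this gives $H_X(x)=1-\psi_1(1)+3\delta\ln2\ge1$, proving (b).

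For (c), evaluate the $a_i$ at $y=y(\mathbf 1_S)$. For $i\in J$, let $\kappa_i=\kappa(a_i)$ and $z_i=a_i-\kappa_i$. Set the other $z_i$ to zero. Since $a_0\ge0$, we have $t\le\sum_{i\in J}a_i\le s(y)\le1$. Moreover,
$$\mathrm e^{-\kappa_i}(1-z_i)\le(1-\kappa_i+\kappa_i^2/2)(1-z_i)\le1-a_i+\kappa_ia_i\le\psi_1(a_i)+2\delta a_i .$$
In a product of numbers in $[0,1]$, such errors at most add. Since $a_0+\sum_{i\in J}\kappa_i=s(y)-t\le1-t$, expression (5) yields
$$1-\Psi(y)\ge\mathrm e^{t-1}\prod_{i\in X}(1-z_i)-2\delta.$$
The logarithmic term is at most $3\delta$, which proves (c). □

We now allow intermediate values. For $v\in[0,1]^N$, define
$$h_v(S)=\int_0^1h_{\{i:v_i>b\}}(S)\,db.$$
This function is monotone submodular in $S$, takes values in $[0,1]$, and satisfies $h_v(T_i)\ge v_i$.

For fixed $S$, it is the Lovász extension of the function in (a). It is therefore nondecreasing and convex in $v$ [Lovász, 1983], and it depends only on the coordinates in $I(S)$. A change of variable in the integral gives
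$$h_{\theta v}(S)\ge\theta h_v(S)\qquad(0\le\theta\le1).\tag{7}$$

A sequence of *types* $\tau=(\tau_1,\dots,\tau_N)$ with $\tau_i\in[0,1]^m$ defines the instance $f_j=h_{(\tau_{1,j},\dots,\tau_{N,j})}$ for $j\in[m]$.

**Lemma 11.** *If $\tau\in D^N$, every size-$k$ set $S$ satisfies $\min_jf_j(S)\le\mathrm{val}(D)+\eta$.*

*Proof.* Take $z$ from Lemma 10(c), and let $\xi_i$ be independent Bernoulli variables with means $z_i$. Integrating (c) over the level sets gives, for every $j$,
$$f_j(S)\le1-\mathrm e^{t-1}\Big(1-\mathbb E\max_i\tau_{i,j}\xi_i\Big)+\eta.\tag{8}$$
Now apply (3) to the list $\tau$ with $\theta=1$. □

### 5.2 HIDING A SET FROM THE ORACLE

Let $\tau^{i\to u}$ denote $\tau$ with its $i$th type replaced by $u$. Equip every instance in $D^N$ with the exact oracle that returns the first maximizer in $\Omega$. These instances may violate the promise of Problem 2, so we force a reduction of cost $Q$ to stop within that cost and return a size-$k$ set.

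**Lemma 12.** *Fix a reduction of cost at most $Q$, its numerical inputs, and $u\in[0,1]^m$. Suppose that a distribution $\pi$ on $D$ satisfies one of the following:*

*(i) $\mathbb E_{d\sim\pi}\min\{d_j,u_j\}\ge\alpha u_j$ for all $j$;*

*(ii) $\mathbb E_{d\sim\pi}d\ge\alpha u$, and the reduction is linear.*

*Then each instance $\tau^{i\to u}$ has an $\alpha$-approximation oracle with the following property. For independent uniform $\tau\in D^N$ and $i\in[N]$, with probability at least $1-|D|r(Q+1)/N$, the runs on $\tau$ and $\tau^{i\to u}$ with the same random bits return the same set, and that set has the same values in both instances.*

*Proof.* We first show that every permitted expression $\Phi$ satisfies
$$\mathbb E_{d\sim\pi}\Phi(\tau^{i\to d})\ge\alpha\,\Phi(\tau^{i\to u}).\tag{9}$$
In case (i), put $\theta_j=\min\{1,d_j/u_j\}$, with $\theta_j=1$ if $u_j=0$. By monotonicity in $v$ and (7), changing type $i$ from $u$ to $d$ retains at least a $\theta_j$ fraction of every value of $f_j$. Observation 4 gives (9).

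In case (ii), convexity, monotonicity, and (7) show that each value $f_j(S)$ retains at least an $\alpha$ fraction in expectation. Linearity gives (9).

*The oracle.* Say that a set $S$ *involves* $i$ if $i\in I(S)$. A candidate $\omega$ involves $i$ if one of the sets in its expression does. Given a query, let $\omega_d$ be the answer on $\tau^{i\to d}$, for each $d\in D$.

Suppose that no $\omega_d$ involves $i$. Their values are then independent of type $i$, so each of them is a maximizer on every $\tau^{i\to d}$. By the tie-breaking rule, they all equal one candidate $\omega^*$. For every $\omega$, (9) gives
$$\Phi_{\omega^*}(\tau^{i\to u})=\mathbb E_{d\sim\pi}\Phi_{\omega^*}(\tau^{i\to d})\ge\mathbb E_{d\sim\pi}\Phi_\omega(\tau^{i\to d})\ge\alpha\,\Phi_\omega(\tau^{i\to u}).$$
The oracle for $\tau^{i\to u}$ returns $\omega^*$ in this situation, and an exact maximizer otherwise. It is a valid $\alpha$-approximation oracle.

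*The coupling.* Fix the random bits. A run *touches* $i$ if an evaluated set, an oracle answer, or the output involves $i$. Each run touches at most $r(Q+1)$ indices, so the run on $\tau$ touches $i$ with probability at most $r(Q+1)/N$.

For uniform $d\in D$, the pair $(\tau^{i\to d},i)$ has the same distribution as $(\tau,i)$. Hence the probability that any of the $|D|$ runs on $\tau^{i\to d}$ touches $i$ is at most $|D|r(Q+1)/N$.

If none does, induction on the queries shows that these runs and the run on $\tau^{i\to u}$ receive identical answers. One of these runs is the run on $\tau$. The common output does not involve $i$, so its values agree as well. □

**Theorem 13.** *For Problem 2, the following hold on instances with $k=\Theta(n)$.*

*(i) Every reduction with factor $\rho_m(\alpha)+\epsilon$ has cost $2^{\Omega(n)}$.*

*(ii) For each $\alpha'\in(0,\alpha]$, every linear reduction with factor $\frac\alpha{\alpha'}\rho_m(\alpha')+\epsilon$ has cost $2^{\Omega(n)}$.*

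*Proof.* For (i), set $\alpha'=\alpha$. In both cases, put $c=\alpha'/\alpha$, $u=c\mathbf 1$, and $\eta=c\epsilon/3$. Choose $D$ feasible in (2) for $\alpha'$ with $\mathrm{val}(D)\le\rho_m(\alpha')+\eta$. The corresponding case of Lemma 12 applies.

Set every target to $c$. In $\tau^{i\to u}$, the set $T_i$ satisfies the promise. Whenever the event of Lemma 12 occurs, Lemma 11 bounds the factor of the output by $(\rho_m(\alpha')+2\eta)/c$, so the reduction fails. Success probability $2/3$ therefore requires $|D|r(Q+1)\ge2N/3$. □

Together, Theorems 8 and 13 show that $\rho_m(\alpha)$ is the optimal factor.

## 6 CLOSED FORMS

We call $\rho$ the *optimal factor* if, for every $\epsilon>0$, a polynomial-time reduction attains $\rho-\epsilon$, while attaining $\rho+\epsilon$ has cost $2^{\Omega(n)}$.

### 6.1 MANY OBJECTIVES

Let $D_\lambda$ consist of the $m$ vectors that have one coordinate equal to $\lambda$ and all others equal to $1$. Their average is $(1-\frac{1-\lambda}m)\mathbf 1$.

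**Lemma 14.** *We have $\mathrm{val}(D_{1/2})=1-1/\mathrm e$. For $\lambda\in[2/3,1]$, we have $\mathrm{val}(D_\lambda)\le\lambda$.*

*Proof.* Let $z_j$ be the mass of the vector whose $j$th coordinate is $\lambda$. Choose $j$ with the largest mass, and write $a=z_j$. Then
$$1-M_j(z)=W(1-\lambda a),\qquad W=\mathrm e^{-(1-t)}\prod_{i\ne j}(1-z_i).$$
By continuity, we may assume $0<a<1$. The numbers $1-t$ and $(z_i)_{i\ne j}$ sum to $1-a$, so $W\ge a$.

Also, $\mathrm e^{-b}\ge(1-a)^{b/a}$ for $b\ge0$, and $1-b\ge(1-a)^{b/a}$ for $b\in[0,a]$. Thus $W\ge(1-a)^{(1-a)/a}$. Expanding the logarithms gives
$$\ln(1-M_j(z))\ge G_\lambda(a):=-1+\sum_{l\ge1}\frac{a^l}l\Big(\frac1{l+1}-\lambda^l\Big).$$
For $\lambda=1/2$, every coefficient is nonnegative, which proves the first claim.

Now let $\lambda=2/3$. If $a\ge1/2$, then $1-M_j(z)\ge a(1-2a/3)\ge1/3$. If $a\le1/2$, the coefficients for $l=2,3$ are negative, so
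$$G_{2/3}'(a)\le-\frac16+\frac15\sum_{l\ge4}2^{1-l}<0.$$
Hence $G_{2/3}(a)\ge G_{2/3}(1/2)=\ln(1/3)$. This proves $\mathrm{val}(D_{2/3})\le2/3$. For larger $\lambda$, apply (3) with $\theta=3\lambda/2$. □

**Theorem 15.** *If $\alpha\le1-\frac1{2m}$, then $\rho_m(\alpha)=1-1/\mathrm e$. If $\alpha\ge1-\frac1{3m}$, then $\rho_m(\alpha)=1-m(1-\alpha)$. Even with an exact oracle, a linear reduction with factor $\frac{2m}{2m-1}(1-1/\mathrm e)+\epsilon$ has cost $2^{\Omega(n)}$.*

*Proof.* The set $D_{1/2}$ gives the first claim. Theorem 13(ii) with $\alpha'=1-\frac1{2m}$ then gives the third.

For the second, put $\lambda=1-m(1-\alpha)\ge2/3$. The set $D_\lambda$ gives $\rho_m(\alpha)\le\lambda$. Conversely, every $D$ feasible in (2) contains a vector with coordinate sum at least $m\alpha$. All its coordinates are at least $\lambda$, and putting all mass on it gives $\mathrm{val}(D)\ge\lambda$. □

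### 6.2 TWO OBJECTIVES

**Theorem 16.** *For Problem 2 with $m=2$, and for SMSC with a given threshold, the optimal factor is*
$$\max\{1-1/\mathrm e,\ 4\alpha/5,\ 2\alpha-1\}.$$
*For linear reductions, it is $\max\{1-1/\mathrm e,\ 4\alpha/5\}$.*

*Proof.* Lemmas 6 and 7 attain $1-1/\mathrm e$, up to $\epsilon$, with function evaluations alone. Theorem 9 attains $4\alpha/5$ by a linear reduction, and Theorems 8 and 15 attain $2\alpha-1$ when $\alpha\ge5/6$.

For the converse, put $\ell=1-1/\mathrm e$ and
$$D=\{(3\ell/2,\ \ell),\ (\ell,\ 3\ell/2)\}\subseteq[0,1]^2.$$
Its average is $\alpha_0\mathbf 1$, where $\alpha_0=5\ell/4$. We claim that $\mathrm{val}(D)=\ell$.

By symmetry, write the masses as $z_1=t/2-b$ and $z_2=t/2+b$ with $0\le b\le1/2$. Then
$$\mathbb E\max_dd_1\xi_d=\ell\Big(\frac32z_1+(1-z_1)z_2\Big)=\ell\Big(\frac{5t-t^2}4-\frac b2+b^2\Big)\le\ell\,\frac{5t-t^2}4\le1-\mathrm e^{-t}.$$
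For the last inequality, the right side minus the left vanishes at $t=0$ and $t=1$. Its second derivative is $-\mathrm e^{-t}+\ell/2<0$ on $[0,1]$, so it is nonnegative there. Thus $M_1(z)\le\ell$, proving the claim.

It follows that $\rho_2(\alpha)=\ell$ for $\alpha\le\alpha_0$. For $\alpha_0\le\alpha\le5/6$, the set $(\alpha/\alpha_0)D$ still lies in $[0,1]^2$, and (3) gives $\rho_2(\alpha)\le4\alpha/5$. Theorem 15 covers $\alpha\ge5/6$. Theorem 13(i) now proves the general bound, and also the linear bound for $\alpha\le\alpha_0$.

For linear reductions with $\alpha\ge\alpha_0$, apply Theorem 13(ii) with $\alpha'=\alpha_0$. The resulting bound is $\alpha\ell/\alpha_0=4\alpha/5$. □

### 6.3 SMSC WITH AN UNKNOWN OPTIMUM

We finally return to the setting of Ohsaka and Matsuoka [2021], where only $\beta$ is given and $\mathrm{OPT}_g$ must be estimated.

**Theorem 17.** *For $7/8\le\alpha<1$, the optimal factor for SMSC is*
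$$\rho=\tfrac12\Big(\alpha+\alpha^2-(1-\alpha)\sqrt{\alpha^2+4\alpha}\Big).$$

*Proof.* The number $\rho$ is the smaller root of $\rho^2-\alpha(1+\alpha)\rho+\alpha(2\alpha-1)=0$. Equivalently, it is the unique solution in $(0,\alpha)$ of
$$\frac{1-\alpha}{1-\rho}+\frac{\alpha(1-\alpha)}{\alpha-\rho}=1.$$
The left side increases with $\rho$ and is at most $0.9$ at $2/3$, so $\rho>2/3$. Denote its two terms by $\lambda$ and $1-\lambda$.

*Algorithm.* Call the oracle on $g$ to obtain a value $G\in[\alpha\,\mathrm{OPT}_g,\mathrm{OPT}_g]$, and put $c_2=\beta G$. For each $c_1$ in (1), call the oracle on
$$\lambda\min\{1,f/c_1\}+(1-\lambda)\min\{1,g/c_2\},$$
treating zero targets as in Section 3. When $c_1\le f(S^*)$, the optimum is $1$, so the answer $S$ satisfies
$$f(S)\ge\Big(1-\frac{1-\alpha}\lambda\Big)c_1=\rho c_1,\qquad g(S)\ge\Big(1-\frac{1-\alpha}{1-\lambda}\Big)c_2=\frac\rho\alpha c_2\ge\rho\beta\,\mathrm{OPT}_g.$$
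Among the answers with $g(S)\ge\rho c_2/\alpha$, return one maximizing $f$. Its factor is at least $\rho/(1+\epsilon)$.

*Lower bound.* Put $\beta=\alpha/(\alpha+\eta)$, where $\eta>0$ is small enough that $\beta(\rho+\epsilon)>\rho+\eta$. Let
$$D=\{(1,\rho),\ (\rho,\alpha)\},\qquad u=(1,\alpha),\qquad u'=(0,1).$$
By (3) and Lemma 14, $\mathrm{val}(D)\le\mathrm{val}(D_\rho)\le\rho$.

Both vectors of $D$ are at most $u$, and their average with weights $1-\lambda$ and $\lambda$ is $(\alpha,\alpha^2)=\alpha u$. So Lemma 12(i) applies to $u$. It also applies to $u'$, with all weight on $(\rho,\alpha)$.

In $\tau^{i\to u}$, every type has second coordinate at most $\alpha$. Inequality (8), whose proof applies to arbitrary types, gives
$$\mathrm{OPT}_g\le\max_{0\le t\le1}\big(1-\mathrm e^{t-1}(1-\alpha t)\big)+\eta=\alpha+\eta.$$
The maximum is attained at an endpoint because $\mathrm e^{t-1}(1-\alpha t)$ is log-concave. Hence $T_i$ is feasible, and $f(T_i)=1$. An output with factor $\rho+\epsilon$ must satisfy $f(S)>\rho+\eta$.

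In $\tau^{i\to u'}$, we have $\mathrm{OPT}_g=1$. An output with factor $\rho+\epsilon$ must therefore satisfy $g(S)>\rho+\eta$.

By Lemma 12, the output on $\tau$ satisfies each of these inequalities with probability at least $\frac23-2r(Q+1)/N$. By Lemma 11, it never satisfies both. Thus $Q+1\ge N/(12r)$. □

## 7 CONCLUSION

For every fixed number of objectives with given targets, we determined the best factor obtainable from an $\alpha$-approximation oracle through submodularity-preserving queries. Reweighted truncated sums, followed by mixing and greedy completion, are always optimal. For two objectives, plain weighted sums are already optimal whenever $\alpha\le5/6$.

Three cases are not resolved here. For $m\ge3$, we have no closed form for (2) when $1-\frac1{2m}<\alpha<1-\frac1{3m}$, where it lies between $1-1/\mathrm e$ and $2/3$. For linear reductions with $m\ge3$, we have only bounds when $\alpha>1-\frac1{2m}$. Finally, Theorem 17 does not cover $\alpha<7/8$.

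## References

A. Badanidiyuru, S. Dobzinski, and S. Oren. Optimization with demand oracles. arXiv:1107.2869, 2011.

M.-F. Balcan and N. J. A. Harvey. Learning submodular functions. In *STOC*, 2011.

C. Bazgan, S. Ruzika, C. Thielen, and D. Vanderpooten. The power of the weighted sum scalarization for approximating multiobjective optimization problems. *Theory Comput. Syst.*, 66, 2022.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding for matroid polytopes and applications. arXiv:0909.4348, 2009.

R. S. Chen, B. Lucier, Y. Singer, and V. Syrgkanis. Robust optimization for non-convex objectives. In *NIPS*, 2017.

S. Dobzinski and J. Vondrák. Communication complexity of combinatorial auctions with submodular valuations. In *SODA*, 2013.

U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4):634–652, 1998.

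U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 40(4):1133–1153, 2011.

A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta. Robust submodular observation selection. *J. Mach. Learn. Res.*, 9:2761–2801, 2008.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257. Springer, 1983.

G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Math. Oper. Res.*, 3(3):177–188, 1978.

G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 14:265–294, 1978.

N. Ohsaka and T. Matsuoka. Approximation algorithm for submodular maximization under submodular cover. In *UAI*, 2021.

F. Spaeh and A. Miyauchi. An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale. arXiv:2505.09525, 2025.

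R. Udwani. Multi-objective maximization of monotone submodular functions with cardinality constraint. In *NeurIPS*, 2018.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 42(1):265–304, 2013.
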